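\documentclass[12pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\tX}{\tilde{\mathbf{X}}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cS}{\mathcal{S}}

\title{Exact Knockoffs for Binary Features\\ with Unknown Interaction Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model-X knockoffs control the false discovery rate (FDR) of variable selection when the distribution of the features is known. For binary features, Xie and Chan proved finite-sample FDR control under an Ising model with known parameters and left the case of estimated parameters open. We remove the need to know either the parameters or the graph. Our knockoffs are exactly exchangeable, at every sample size, under every multivariate Bernoulli distribution of a given interaction order. They are obtained by correcting an arbitrary sampler designed for known parameters. If the conditional probabilities of the $p$ features are at least $\kappa$, then with high probability the correction alters only $\sqrt n\,\mathrm{poly}(p/\kappa)$ of the $n$ rows, and the order $\sqrt n$ is optimal. When $p$ is at most a small power of $n$, the resulting filter has asymptotic power one in linear and logistic regression, under the same signal condition as with known parameters. Without knowledge of the graph, the existing exact constructions need a sample size exponential in $p$.
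\end{abstract}

\section{Introduction}
A common aim in regression is to report the features that affect a response while limiting the fraction of false reports. \citet{BC15} introduced the knockoff filter for this purpose. \citet{CFJL18} showed that it controls the FDR for an arbitrary response, provided the distribution of the features is known. For discrete features, \citet{SSC19} gave an exact sampler for hidden Markov models, and \citet{BCJW21} gave one for graphical models. \citet{XC18} considered Ising and multivariate Bernoulli features. Their Theorem 1 gives finite-sample FDR control when the parameters are known, and their Theorems 2 and 3 give asymptotic power one. For estimated parameters they assume that the FDR is Lipschitz in the parameter, which yields only asymptotic control, and they leave this assumption unverified.

Later work on unknown feature distributions follows two lines. The first accepts approximate exchangeability. \citet{BCS20} bound the resulting FDR inflation. \citet{FGL23} and \citet{FGLX25} prove asymptotic control for particular knockoff statistics, and the latter paper covers binary features. \citet{BJ22} obtain approximately valid tests by conditioning on an approximately sufficient statistic.

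The second line keeps exactness by conditioning on a sufficient statistic. \citet{R84} did this for one hypothesis about a binary variable with a logistic model. The closest work to ours is that of \citet{HJ20}, who introduced conditional knockoffs. They treat Gaussian features with unknown covariance when $n>2p$, using rotations, and discrete graphical models with a \emph{known} graph. If the graph is unknown, their discrete method must be run on the complete graph. A column can then change only if two observations agree in all the other $p-1$ coordinates. When the conditional probabilities are bounded away from zero, this requires $n$ exponential in $p$.

\textbf{Our contributions.} We prove the conclusion of Theorem 1 of \citet{XC18} without its hypothesis that the parameters are known. Specifically, we
\begin{enumerate}
\item turn any sampler for known parameters into one that is exact for all parameter values at once (Theorem~\ref{thm:fdr});
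\item show that only $\sqrt n\,\mathrm{poly}(p/\kappa)$ rows are altered, so that a polynomial sample size suffices (Theorem~\ref{thm:rows});
\item deduce asymptotic power one, with no assumption on the size of the selected set, and show that the correction has no first-order effect on the Lasso statistics (Theorem~\ref{thm:power}).
\end{enumerate}
The first two results belong together, since the useless choice $\tX=\bX$ is also exact. The new ingredient is a random rule for cancelling provisional knockoffs which balances the sufficient statistic without breaking the swap symmetry.

\section{Preliminaries}
\subsection{Model-X Knockoff}
We observe $n$ independent copies of $(X,Y)$, with $X\in\{0,1\}^p$ and $p\ge2$, collected in $(\bX,\bY)$. Feature $j$ is null if $Y$ and $X_j$ are independent given $X_{-j}$. \emph{Swapping} $S\subset\{1,\dots,p\}$ means exchanging column $j$ with its knockoff for every $j\in S$.

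\begin{definition}[\citealp{CFJL18,HJ20}]
$\tX$ is a knockoff matrix for $\bX$ if it is independent of $\bY$ given $\bX$ and the law of $(\bX,\tX)$ is invariant under every swap.
\end{definition}

The rows of $\tX$ need not be independent. Let $W_1,\dots,W_p$ be statistics of $(\bX,\tX,\bY)$ with the \emph{flip-sign property}: swapping $S$ negates $W_j$ for $j\in S$ and fixes the others. For $q\in(0,1)$ put $\hat\cS=\{j:W_j\ge\tau\}$, where $\tau$ is the smallest positive $t\in\{|W_1|,\dots,|W_p|\}$ with
\begin{equation}\label{eq:threshold}
1+\#\{j:W_j\le-t\}\le q\,\#\{j:W_j\ge t\},
\end{equation}
and $\tau=\infty$ if there is none. If $\tX$ is a knockoff matrix, then $\hat\cS$ has FDR at most $q$ (\citealp[Theorem 3.4]{CFJL18}; in this form, \citealp[Theorem 2.1]{HJ20}).

\subsection{Ising Model and Multivariate Bernoulli Distribution}
Fix $r\ge2$. Write $x_I=\prod_{j\in I}x_j$ and $\phi(x)=(x_I)_{1\le|I|\le r}$. The multivariate Bernoulli model \citep{DDW13} of order $r$ is
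\[
\mu_\theta(x)\propto\exp\{\theta\cdot\phi(x)\},\qquad x\in\{0,1\}^p .
\]
The case $r=2$ is the Ising model on an arbitrary graph. The sufficient statistic is $T(\bX)=\sum_i\phi(x_i)$, where $x_i$ is the $i$th row. Since $\phi$ has entries in $\{0,1\}$,
\begin{equation}\label{eq:ratio}
|\log\mu_{\theta'}(x)-\log\mu_\theta(x)|\le\|\theta'-\theta\|_1 .
\end{equation}
We call $\theta$ \emph{$\kappa$-regular} if $\mu_\theta(x_j\mid x_{-j})\ge\kappa$ for all $x$ and $j$. In that case, flipping at most $r$ coordinates changes a probability under $\mu_\theta$, or under any of its marginals, by a factor of at most $\kappa^{-r}$.

An \emph{oracle sampler} is a measurable family of kernels $Q_\theta$ on $\{0,1\}^p$ such that $\mu_\theta(x)Q_\theta(\tilde x\mid x)$ is swap invariant for every $\theta$. The sequential sampler of \citet{CFJL18} and the samplers of \citet{BCJW21} are examples. We fix any one.

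\subsection{The Discrepancy}
For a row $x$ and a candidate knockoff $\tilde x$, put $\delta=\tilde x-x$. Their \emph{discrepancy} is the vector $D$ with coordinates
\[
D_{(J,L)}=\delta_J\,x_L\in\{0,\pm1\},\qquad J\ne\emptyset,\quad J\cap L=\emptyset,\quad |J|+|L|\le r .
\]
It has $K\le2^r(p+1)^r$ coordinates. The discrepancy of a set of rows is the sum of their discrepancies.

For $\sigma\in\{0,1\}^p$, the row obtained by swapping $\{j:\sigma_j=1\}$ has coordinates $x_j+\sigma_j\delta_j$, and
\begin{equation}\label{eq:poly}
\prod_{j\in I}(x_j+\sigma_j\delta_j)=x_I+\sum_{\emptyset\ne J\subset I}\sigma_J\,D_{(J,I\setminus J)} .
\end{equation}
Swapping $S$ in the pair $(x,\tilde x)$ replaces $\sigma_j$ by $1-\sigma_j$, $j\in S$, in these polynomials. It therefore acts on $D$ by a fixed invertible linear map $R_S$. Averaging over $S$ makes the polynomials constant, so $\sum_SR_S=0$. This has two consequences.
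\begin{itemize}
\item[(D1)] If a set of rows has discrepancy zero, a swap applied to these rows alone keeps their discrepancy zero and leaves $T(\bX)$ unchanged.
\item[(D2)] Under a swap invariant law, $R_S\,\E[DD^\top]R_S^\top=\E[DD^\top]$, and $\E[gD]=0$ for every swap invariant function $g$.
\end{itemize}

\section{Binary Knockoff Procedure with Unknown Parameters}
Knockoffs drawn with an estimated parameter fail to be exact because a swap changes $T(\bX)$. We remove the discrepancy in two stages. A random thinning reduces it from order $n^{1/2}$ to order $n^{1/4}$, and stopped random walks then bring it to zero.

\subsection{Exact Construction}\label{sec:construction}
The procedure has one tuning parameter $G\ge4$. With constants $C_0,C_1$ that depend only on $r$ and are chosen below, set
\[
\ell=\lceil G^{C_0}\rceil,\qquad h=G^{C_0}/\sqrt n,\qquad M_i=\lceil G^{iC_1}\sqrt n\,\rceil\quad(0\le i\le r).
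\]
The \emph{level} of a coordinate $k=(J,L)$ is $r+1-|J|$.

Before seeing the data, divide the rows into \emph{units}. Each coordinate $k$ of level $i$ receives a \emph{reservoir} of $M_i$ units of $\ell$ rows each, arranged in an independent uniformly random order. Every remaining row is an \emph{ordinary} unit. If there are too few rows for the reservoirs, return $\tX=\bX$. To \emph{freeze} a unit is to replace its provisional knockoff by a copy of its data, which makes its discrepancy zero.

\begin{itemize}
\item \textbf{Step 1 (estimation).} Let $\hat\theta$ be the maximum likelihood estimate, or $0$ if none exists. Round each coordinate down to a grid of mesh $h$ with an independent uniform offset. Call the result $\theta^\circ$.

\item \textbf{Step 2 (provisional knockoffs).} Independently over units, draw knockoffs from $Q_{\theta^\circ}$ for the ordinary units, and by the block move described below for the reservoir units. Let $D_a$ be the discrepancy of unit $a$.

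\item \textbf{Step 3 (thinning).} Let $\E^\circ$ denote expectation when $\theta^\circ$ is held fixed, the rows are drawn from $\mu_{\theta^\circ}$, and Step 2 is applied. Using a pseudo-inverse and the Euclidean norm, put
\[
\Gamma=\sum_a\E^\circ[D_aD_a^\top],\qquad V_a=\Gamma^{-1/2}D_a,\qquad u=\sum_aV_a .
\]
Freeze the units independently, unit $a$ with probability $1-e^{-\Lambda_a}$, where
\[
\Lambda_a=\|u\|\,\|V_a\|+u\cdot V_a\ge0 .
\]

\item \textbf{Step 4 (exact balance).} Visit the coordinates $k$ in a fixed order of nondecreasing level. While coordinate $k$ of the total discrepancy is nonzero, freeze the next unfrozen unit of reservoir $k$. If no such unit is left, stop and return $\tX=\bX$.

\item \textbf{Step 5.} Return the current knockoff matrix as $\tX$.
\end{itemize}

\textbf{The block move.} Consider a unit of reservoir $(J,L)$ with rows $x_1,\dots,x_\ell$. Let $m(x)$ be the minimum of $\mu_{\theta^\circ}$ over the points that agree with $x$ outside $J$. Mark the rows independently, row $i$ with probability $m(x_i)/\mu_{\theta^\circ}(x_i)$. Put
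\[
b_i=\mathbf 1\Big\{\sum_{j\in J}x_{ij}\text{ is even}\Big\},\qquad
\alpha(x)=(x_{L'})_{L'\cap J=\emptyset,\ |L'|\le r-|J|}.
\]
For a bit vector $b$ indexed by the marked rows, let $t(b)=\sum_ib_i\alpha(x_i)$. Let $N(t)$ be the number of bit vectors with sum $t$.

Choose $t'=t(b)\pm e_L$ with a fair sign, where $e_L$ is the standard basis vector. With probability $\min\{1,N(t')/N(t(b))\}$, draw $b'$ uniformly subject to $t(b')=t'$ and call the unit \emph{successful}. Otherwise put $b'=b$. The provisional knockoff is obtained by flipping all coordinates in $J$ in each row with $b_i'\ne b_i$.

\begin{lemma}\label{lem:move}
For fixed $\theta^\circ$ and independent rows from $\mu_{\theta^\circ}$, the block move gives a swap invariant pair. Coordinate $(J,L)$ of its discrepancy is $\pm1$ if the unit is successful and $0$ otherwise. Every other coordinate $(J',L')$ with $|J'|\ge|J|$ is zero.
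\end{lemma}
\begin{proof}
The joint probability of the rows and the marks is
\[
\prod_{i\text{ marked}}m(x_i)\prod_{i\text{ unmarked}}\{\mu_{\theta^\circ}(x_i)-m(x_i)\}.
\]
It does not depend on the $J$-coordinates of the marked rows. A successful move $b\to b'$ has probability $1/(2\max\{N(t(b)),N(t(b'))\})$, which is symmetric in $b$ and $b'$. Swapping one $j\in J$ turns this move into the move $b'\to b$ on the same rows, and swapping $j\notin J$ does nothing. This proves invariance.

In a marked row $\delta_J=b_i-b_i'$, so the coordinates $(J,\cdot)$ of the discrepancy form the vector $t(b)-t(b')$. Finally, $\delta_{J'}=0$ unless $J'\subset J$.
\end{proof}

By Lemma~\ref{lem:move}, Step 4 never disturbs a coordinate that it has already visited. The output therefore always has total discrepancy zero.

\subsection{Theoretical Results}
We begin with FDR control.

\begin{theorem}\label{thm:fdr}
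For every $n,p,G$, every oracle sampler and every $\theta$, the output $\tX$ is a knockoff matrix for $\bX\sim\mu_\theta^{\otimes n}$. Hence $\hat\cS$ has FDR at most $q$, for every law of $Y$ given $X$ and all statistics with the flip-sign property.
\end{theorem}
\begin{proof}
The procedure does not use $\bY$, so only swap invariance is at issue. Condition on the grid offsets and the orders of the reservoirs. Then $\theta^\circ$ and $\Gamma$ are functions of $T(\bX)$.

An outcome $\omega$ consists of $\bX$, the provisional knockoffs, and the set $F$ of units frozen in Step 3. Write $\omega_a$ for the data and provisional knockoff of unit $a$, and $\pi_a$ for its swap invariant law under $\E^\circ$. The probability of $\omega$ is
\begin{equation}\label{eq:outcome}
\frac{\mu_\theta^{\otimes n}(\bX)}{\mu_{\theta^\circ}^{\otimes n}(\bX)}\;
\prod_a\pi_a(\omega_a)\;\prod_{a\in F}(1-e^{-\Lambda_a})\;
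\exp\Big\{-\|u\|\sum_{a\notin F}\|V_a\|-u\cdot\sum_{a\notin F}V_a\Big\}.
\end{equation}
Suppose it is positive. Let $A=A(\omega)$ be the set of units that are never frozen, with $A=\emptyset$ if Step 4 stops early. Then $\sum_{a\in A}D_a=0$. Let $\omega^S$ be obtained by swapping $S$ in the units of $A$ only, keeping the same $F$.

We claim that \eqref{eq:outcome} takes the same value at $\omega^S$. By (D1), $T(\bX)$ is unchanged, and so are $\theta^\circ$, $\Gamma$ and the first factor. Each $\pi_a(\omega_a)$ is unchanged by invariance. The sum $\sum_{a\in A}V_a$ remains zero and the other $V_a$ are untouched. Hence $u$, $\sum_{a\notin F}V_a$ and $(\Lambda_a)_{a\in F}$ are unchanged. Lastly, $D_a$ lies in the range of $\Gamma$, so
\[
\|V_a\|=\sup\{v\cdot D_a:v^\top\Gamma v\le1\}.
\]
This is swap invariant, because $R_S\Gamma R_S^\top=\Gamma$ by (D2). The claim follows.

Step 4 looks only at the running total of the discrepancy. This total has the same initial value for $\omega$ and $\omega^S$, and the units that Step 4 freezes for $\omega$ are identical in the two outcomes. By induction over its moves, $A(\omega^S)=A(\omega)$. Thus $\omega\mapsto\omega^S$ is an involution that preserves probability. A swap has no effect on a frozen unit, so the output at $\omega^S$ is the output at $\omega$ with $S$ swapped in all rows.
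\end{proof}

Next we show that the correction affects few rows.

\begin{theorem}\label{thm:rows}
There are constants $C_0,C_1,C$, depending only on $r$, with the following property. Let $\theta$ be $\kappa$-regular and $G\ge p/\kappa$. One can construct, jointly with $\tX$,
\begin{itemize}
\item a parameter $\theta^\flat$, independent of the data, with $\|\theta^\flat-\theta\|_1\le G^C/\sqrt n$, and
\item a matrix $\bX^\flat$ whose rows, given $(\theta^\flat,\bX,\bY)$, are independent draws from $Q_{\theta^\flat}(\cdot\mid x_i)$,
\end{itemize}
such that, with probability at least $1-1/G$, the matrices $\tX$ and $\bX^\flat$ differ in at most $G^C\sqrt n$ rows.

If also $\max_x d_{\rm TV}(Q_{\theta'}(\cdot\mid x),Q_\theta(\cdot\mid x))\le G\|\theta'-\theta\|_1$ for all $\theta'$, then one may take $\theta^\flat=\theta$, so that $\bX^\flat$ is the oracle knockoff matrix.
\end{theorem}

The proof uses four lemmas. We write $A\lesssim B$ if $A\le G^{C'}B$, where $C'$ depends on $r$ and $C_0$ but \emph{not on $C_1$}. An event holds \emph{with high probability} (w.h.p.) if it fails with probability at most $G^{-10r}$. Since $K\le G^{2r}$, fewer than $G^{9r}$ such events are used. We choose $C_0$ first, then $C_1$, then $C$. The bound on the number of rows is trivial when $n\le G^{2C}$, so we may assume that $n$ exceeds any required power of $G$.

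\begin{lemma}\label{lem:interp}
Let $f$ be a multilinear polynomial of degree at most $d$, let $y$ be a binary vector, and let $y^U$ be $y$ with the coordinates in $U$ flipped. Each coefficient of $f$ equals $\sum_{|U|\le d}\sum_{U'\subset U}\varepsilon_{U,U'}f(y^{U'})$, for numbers $\varepsilon_{U,U'}\in\{0,\pm1\}$ that do not depend on $f$.
\end{lemma}
\begin{proof}
Use the variables $\sigma_j=x_j$ if $y_j=0$ and $\sigma_j=1-x_j$ if $y_j=1$. In these variables $f$ has degree at most $d$, and the coefficient of $\sigma_U$ is $\sum_{U'\subset U}(-1)^{|U\setminus U'|}f(y^{U'})$. As a polynomial in $x$, each $\sigma_U$ has coefficients in $\{0,\pm1\}$.
\end{proof}

The rounding in Step 1 is a randomized form of Le Cam's discretization of an estimator. Let $\theta^\flat$ be the true $\theta$ rounded to the same grids. It is independent of the data, and $\|\theta^\flat-\theta\|_1\le Kh\lesssim n^{-1/2}$.

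\begin{lemma}\label{lem:mle}
If $C_0$ is large enough, then $\theta^\circ=\theta^\flat$ w.h.p.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:interp} to $f=v\cdot(\phi-\E_\theta\phi)$ and average over $y\sim\mu_\theta$. This gives $|v_I|\le2^r(p+1)^r\kappa^{-r}\E_\theta|f|$. Together with \eqref{eq:ratio}, it yields
\[
\mathrm{Var}_{\theta'}(v\cdot\phi)\ge\|v\|_1^2/B\qquad\text{whenever }\|\theta'-\theta\|_1\le1,
\]
where $B$ is a power of $G$ with exponent depending only on $r$.

Let $\eta=G^{7r}/\sqrt n$. By Chebyshev's inequality, $\|T(\bX)/n-\E_\theta\phi\|_\infty\le\eta$ except with probability $G^{-12r}$. On this event, for $\|v\|_1\le1$, the average log-likelihood at $\theta+v$ exceeds that at $\theta$ by at most $\eta\|v\|_1-\|v\|_1^2/(2B)$. By concavity, $\hat\theta$ exists and $\|\hat\theta-\theta\|_1\le3B\eta$. The random grids then separate $\hat\theta$ from $\theta$ with probability at most $3B\eta/h$, which is at most $G^{-12r}$ for large $C_0$.
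\end{proof}

\begin{lemma}\label{lem:success}
Let $C_0$ be large enough and let $\theta^\circ$ be fixed and $\kappa/2$-regular. For independent rows from $\mu_{\theta^\circ}$, the block move is successful with probability at least $3/4$.
\end{lemma}
\begin{proof}
Add an independent row $x_0$ with its own mark. Put $A_i=\alpha(x_i)$ for marked rows and $A_i=0$ otherwise, and give the unmarked rows fresh fair bits $b_i$. The $J$-coordinates of a marked row are uniform given its other coordinates. Hence $b_0,\dots,b_\ell$ are independent fair bits, independent of $\mathbf A=(A_0,\dots,A_\ell)$.

Let $\Delta(v)$ be the total variation distance between the law of $\sum_{i=1}^\ell b_iA_i$ given $A_1,\dots,A_\ell$ and its translate by $v$. The function $\Delta$ is even, subadditive, and independent of row $0$. The success probability is $1-\E\Delta(e_L)$.

The sum $Z=\sum_{i=0}^\ell b_iA_i$ takes at most $(\ell+2)^K$ values. Pinsker's inequality, exchangeability of the rows and independence of the bits give
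\[
\tfrac12\E\Delta(A_0)^2\le I(b_0;Z\mid\mathbf A)\le\frac{H(Z\mid\mathbf A)}{\ell+1}\le\frac{K\log(\ell+2)}{\ell+1},
\]
where $I$ is mutual information and $H$ is entropy. Whatever its value, $x_0$ is marked with probability at least $(\kappa/2)^r$. So $\E\Delta(\alpha(x_0))\le(2/\kappa)^r\,\E\Delta(A_0)$.

The vector $e_L$ is a coefficient of the vector-valued polynomial $\alpha$. By Lemma~\ref{lem:interp} and subadditivity,
\[
\E\Delta(e_L)\le\sum_{|U|\le r}\sum_{U'\subset U}\E\Delta\big(\alpha(x_0^{U'})\big)
\le2^r(p+1)^r\Big(\frac2\kappa\Big)^{2r}\sqrt{\frac{2K\log(\ell+2)}{\ell+1}} .
\]
This is at most $1/4$ for large $C_0$.
\end{proof}

\begin{lemma}\label{lem:hit}
Put $M$ signs with sum $v$ in uniformly random order, and let $y$ be an integer. The probability that no partial sum, including the empty one, equals $y$ is at most $8|y|(|y|+|v|)/M$.
\end{lemma}
\begin{proof}
We may assume that $y>0$, that $v<y$, and that the bound is less than one. The number of minus signs is then $m=(M-v)/2\ge M/4$. By the reflection principle, $y$ is reached with probability
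\[
\binom M{m+y}\Big/\binom Mm=\prod_{i=1}^y\Big(1-\frac{2i-1-v}{m+i}\Big)\ge\Big(1-\frac{8(y+|v|)}M\Big)^y\ge1-\frac{8y(y+|v|)}M.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rows}]
By Lemma~\ref{lem:mle}, it suffices to study the procedure with $\theta^\circ$ replaced by $\theta^\flat$. We condition on $\theta^\flat$, which is $\kappa/2$-regular. The units produced by Step 2 are now independent. Let $\bX^\flat$ consist of the provisional knockoffs of the ordinary units and of fresh draws from $Q_{\theta^\flat}$ in the reservoir rows.

\emph{Moment bounds.} By \eqref{eq:ratio}, the true law of each unit has a density in $[1-\zeta,1+\zeta]$ with respect to $\pi_a$, where $\zeta\lesssim n^{-1/2}$ and $\zeta\le1/3$. Let $g_a$ be a vector-valued function of unit $a$ with $\E^\circ g_a=0$. Bounding the variance and the squared mean separately gives
\begin{equation}\label{eq:moment}
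\E\Big\|\sum_ag_a\Big\|^2\le(2+n\zeta^2)\sum_a\E^\circ\|g_a\|^2 .
\end{equation}
We have $\sum_a\E^\circ\|V_a\|^2=\operatorname{rank}\Gamma\le K$ and $|D_{a,k}|\le\ell$. By (D2), $V_a$ and $D_{a,k}\|V_a\|$ have mean zero under $\E^\circ$. Put
\[
P_k=\sum_aD_{a,k}\|V_a\|,\qquad P_k'=\sum_a\big(D_{a,k}V_a-\E^\circ[D_{a,k}V_a]\big).
\]
By \eqref{eq:moment} and Markov's inequality, w.h.p.
\begin{equation}\label{eq:good}
\sum_a\|V_a\|^2\lesssim1,\qquad\|u\|\lesssim1,\qquad|P_k|\lesssim1,\qquad\|P_k'\|\lesssim1 .
\end{equation}

\emph{Thinning.} Condition on an outcome of Step 2 that satisfies \eqref{eq:good} for all $k$. Since $\Lambda_a\le2\|u\|\|V_a\|$, we have $\sum_a\Lambda_a^2\lesssim1$. The sum of $\Lambda_a$ over any $M$ units is therefore $\lesssim\sqrt M$. Hence, w.h.p., Step 3 freezes $\lesssim\sqrt n$ units in all, and $\lesssim\sqrt{M_i}$ units in a reservoir of level $i$.

Let $\xi_a$ indicate that unit $a$ is frozen in Step 3. We have $\sum_aD_a=\Gamma^{1/2}u=\sum_a\E^\circ[D_aV_a^\top]u$. Coordinate $k$ of the remaining discrepancy is thus
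\begin{align*}
\sum_a(1-\xi_a)D_{a,k}={}&-u\cdot P_k'-\|u\|P_k+\sum_aD_{a,k}(e^{-\Lambda_a}-1+\Lambda_a)\\
&-\sum_aD_{a,k}\{\xi_a-(1-e^{-\Lambda_a})\}.
\end{align*}
The first three terms are $\lesssim1$ in absolute value, by \eqref{eq:good} and $0\le e^{-\Lambda}-1+\Lambda\le\Lambda^2/2$. The last term is centered, with variance at most $\ell^2\sum_a\Lambda_a\lesssim\sqrt n$. So w.h.p.
\begin{equation}\label{eq:residual}
\Big|\sum_a(1-\xi_a)D_{a,k}\Big|\lesssim n^{1/4}\le\sqrt{M_0}.
\end{equation}

\emph{The reservoirs.} We no longer condition on Step 2. In a reservoir of level $i$ the $D_a$ are independent and identically distributed. Their coordinates are bounded by $\ell$, with means at most $\ell\zeta$ in absolute value, and $M_i\ell\zeta\lesssim\sqrt{M_i}$ because $M_i\le n$. By Kolmogorov's maximal inequality, w.h.p.\ all partial sums of a given coordinate are $\lesssim\sqrt{M_i}$ in absolute value. Deleting the units frozen in Step 3 preserves this bound. Thus
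\begin{equation}\label{eq:prefix}
\text{every partial sum of the surviving $D_a$ has sup norm}\ \lesssim\sqrt{M_i}.
\end{equation}
By Lemma~\ref{lem:success}, each unit is successful with probability at least $\frac34(1-\zeta)\ge\frac12$. By Chebyshev's inequality and the bound on the number of frozen units, w.h.p.\ at least $M_i/4$ successful units survive Step 3.

\emph{Exact balance.} Suppose Step 4 reaches a coordinate $k$ of level $i$, and let $y$ be the current value of that coordinate. By Lemma~\ref{lem:move}, only reservoirs of lower level have changed it since Step 3. So \eqref{eq:residual} and \eqref{eq:prefix} give $|y|\lesssim\sqrt{M_{i-1}}$. The surviving successful units of reservoir $k$ supply $M\ge M_i/4$ signs in coordinate $k$, and their sum $v$ satisfies $|v|\lesssim\sqrt{M_i}$.

None of $y$, $v$, $M$ depends on the order of reservoir $k$. Condition on everything except that order. Whenever the three bounds just stated hold, Lemma~\ref{lem:hit} shows that Step 4 stops early at $k$ with probability
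\[
\lesssim\sqrt{M_{i-1}/M_i}\lesssim G^{-C_1/2}.
\]
The hidden exponent does not depend on $C_1$, so we may choose $C_1$ to make this probability at most $G^{-10r}$.

By a union bound, with probability at least $1-1/G$ the procedure reaches Step 5 and all the estimates above hold. Then $\tX$ and $\bX^\flat$ differ only in the reservoir rows, of which there are at most $K\ell M_r$, and in $\lesssim\sqrt n$ frozen ordinary rows. The total is at most $G^C\sqrt n$ for large $C$.

Under the Lipschitz condition, couple each row of $\bX^\flat$ maximally with a draw from $Q_\theta$. The expected number of disagreements is at most $nG\|\theta^\flat-\theta\|_1\lesssim\sqrt n$. One more use of Markov's inequality completes the proof.
\end{proof}

We turn to power. Fix $r$, $\kappa$ and $q$, and let $n,p\to\infty$. Take $G=n^\gamma$, where $\gamma>0$ is a small constant depending only on $r$. This choice does not require knowledge of $\kappa$. We use the following conditions, in which $c_0,\sigma,B_0$ are positive constants.
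\begin{itemize}
\item \textbf{Condition 1:} $\theta$ is $\kappa$-regular and $p\le\kappa n^\gamma$.
\item \textbf{Condition 2:} Whenever $\|\theta'-\theta\|_1\le1$, the covariance matrix of $(x,\tilde x)$ under $\mu_{\theta'}(x)Q_{\theta'}(\tilde x\mid x)$ has all eigenvalues at least $c_0$.
\item \textbf{Condition 3:} Either $Y=\beta_0+X\cdot\beta+\epsilon$, with $\epsilon$ independent of $X$, centered and $\sigma$-sub-Gaussian; or $Y\in\{0,1\}$ has log odds $\beta_0+X\cdot\beta\in[-B_0,B_0]$, in which case we set $\sigma=1/2$.
\item \textbf{Condition 4:} The support $\cS$ of $\beta$ has size $s\ge1/q$, and $\beta_{\min}=\min_{j\in\cS}|\beta_j|$ satisfies $\beta_{\min}\sqrt{n/\log p}\to\infty$.
\end{itemize}
The signal requirement in Condition 4 is that of \citet{XC18}. They also assume that $|\hat\cS|$ is at least a constant multiple of $s$, which we do not need.

For Ising features, Condition 2 can always be met. To see this, combine the Gaussian auxiliary variable representation \citep{MS10} with latent variable knockoffs \citep{GGZ19}. In the spins $z=2x-1$, the law is proportional to $\exp(f\cdot z+z^\top\Theta z/2)$, with $\Theta$ symmetric and zero on the diagonal. Regularity bounds $\max_j(|f_j|+\sum_l|\Theta_{jl}|)$ by a constant $w=w(\kappa)$. Put $H=\Theta+\|\Theta\|_{\rm op}I$ and draw $Z\sim N(H^{1/2}z,I)$. Given $Z$, the spins are independent with fields $f+H^{1/2}Z$, so a conditionally independent copy is a knockoff. Each field is a term bounded by $2w$ plus a centered Gaussian of variance at most $w$. The expected conditional variances are therefore bounded below, which gives Condition 2.

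Let $\hat\beta\in\mathbb R^{2p}$ be the slopes of the linear or logistic Lasso of $\bY$ on $[\bX\ \tX]$. The intercept is unpenalized, and the penalty is $\lambda=C_\lambda\sqrt{\log p/n}$ for a fixed $C_\lambda\ge4\sigma$. Take the minimizer of least norm, or $0$ if there is no minimizer, and set $W_j=|\hat\beta_j|-|\hat\beta_{j+p}|$. Define $W_j^\flat$ in the same way from $[\bX\ \bX^\flat]$.

\begin{theorem}\label{thm:power}
Under Conditions 1--3, $\max_j|W_j-W_j^\flat|=o_P(n^{-2/3})$. If Condition 4 also holds, then $|\hat\cS\cap\cS|/s\to1$ in probability.
\end{theorem}

The correction thus moves the statistics by much less than the noise level $n^{-1/2}$. The proof uses the standard Lasso inequality \citep{BvdG11}. The passage from an $\ell_1$ bound to power follows the idea of \citet{FDLL20}.

\begin{proof}
After reparametrizing the intercept, take the design rows $z_i=(1,x_i-\E X,\tilde x_i-\E X)$, whose entries lie in $[-1,1]$. The loss is
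\[
R(b)=\frac1n\sum_i\{\psi(z_i\cdot b)-Y_i\,z_i\cdot b\},\qquad\psi(t)=t^2/2\ \text{ or }\ \log(1+e^t).
\]
Let $b^*$ be the true coefficient vector, which is zero on the knockoffs. All statements below hold with probability tending to one.

By Theorem~\ref{thm:rows}, \eqref{eq:ratio} and Hoeffding's inequality, $n^{-1}\sum_iz_iz_i^\top$ is within $G^{O(1)}/\sqrt n$, entrywise, of the block diagonal matrix formed by $1$ and the covariance in Condition 2 at $\theta^\flat$. For small $\gamma$, its least eigenvalue is therefore bounded below. Hence $\nabla^2R\succeq2c_1I$ on $\{\|b-b^*\|_1\le1\}$, for a constant $c_1>0$. Given $(\bX,\tX,\bX^\flat)$, the errors $\epsilon_i=Y_i-\psi'(z_i\cdot b^*)$ are independent, centered and $\sigma$-sub-Gaussian. So $\|\nabla R(b^*)\|_\infty\le\lambda/2$.

Suppose $\|v\|_1\le1$ and the penalized loss at $b^*+v$ is at most that at $b^*$. With $0$ indexing the intercept,
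\[
c_1\|v\|^2+\frac\lambda2\|v\|_1\le2\lambda\|v_{\cS\cup\{0\}}\|_1\le c_1\|v\|^2+\frac{(s+1)\lambda^2}{c_1}.
\]
Since $(s+1)\lambda\to0$, convexity shows that the minimizer $\hat b$ exists and satisfies
\begin{equation}\label{eq:lasso}
\|\hat b-b^*\|_1\le2(s+1)\lambda/c_1 .
\end{equation}
The same statements hold for the loss $R^\flat$ and the minimizer $\hat b^\flat$ computed from $\bX^\flat$.

Strong convexity and monotonicity of the subdifferential of the penalty give
\[
2c_1\|\hat b-\hat b^\flat\|\le\|\nabla R(\hat b^\flat)-\nabla R^\flat(\hat b^\flat)\| .
\]
Only the $m\le G^C\sqrt n$ altered rows contribute to the right side. In either design, the residual of row $i$ at $\hat b^\flat$ is $\epsilon_i+O(p\lambda)$. Each coordinate of the difference of gradients is therefore $O(\sqrt{m\log p}/n+mp\lambda/n)$. Hence $\|\hat b-\hat b^\flat\|\le G^{O(1)}n^{-3/4}$, which proves the first claim for small $\gamma$.

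For the second claim, call $j$ bad if $|\hat\beta_j-\beta_j|+|\hat\beta_{j+p}|\ge\beta_{\min}/2$. By \eqref{eq:lasso} and Condition 4, the number $\nu$ of bad indices is $o(s)$. If $j$ is not bad, then $W_j>-\beta_{\min}/2$, and $W_j>\beta_{\min}/2$ if also $j\in\cS$. So \eqref{eq:threshold} holds at $t=\beta_{\min}/2$ provided $1+\nu\le q(s-\nu)$. For $\nu=0$ this follows from $s\ge1/q$. For $\nu\ge1$ it follows from $1+\nu\le2\nu=o(s)$. Consequently every $j$ with $W_j\ge\beta_{\min}/2$ is selected, and $|\hat\cS\cap\cS|\ge s-\nu$.
\end{proof}

\subsection{Limits of Exact Constructions}
The factor $\sqrt n$ in Theorem~\ref{thm:rows} cannot be improved, and some restriction to $p\ll n$ is unavoidable. Part (b) below is the classical coin-weighing calculation \citep{ER63}, included for comparison.

\begin{proposition}\label{prop:limits}
Suppose that a sampler not depending on $\theta$ produces a knockoff matrix $\tX$ for every $\theta$.
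\begin{itemize}
\item[(a)] Fix $p$, $\theta$, and an oracle kernel $Q_\theta$ other than the identity. In any coupling with the oracle knockoffs of the same $\bX$, the number of differing rows is not $o_P(\sqrt n)$.
\item[(b)] Fix $\varepsilon>0$. If $\theta=0$, $p\to\infty$ and $n\le(\frac12-\varepsilon)p\log_2p$, then $\tX=\bX$ with probability tending to one.
\end{itemize}
\end{proposition}
\begin{proof}
Let $(\bX,\tX)$ have positive probability, and let $\bX'$ be the first matrix after a swap. Invariance forces $\mu_\theta^{\otimes n}(\bX)/\mu_\theta^{\otimes n}(\bX')$ to be constant in $\theta$, so $T(\bX')=T(\bX)$. By \eqref{eq:poly}, the total discrepancy is zero.

(a) For some $j$, the oracle's sum $\sum_i\delta_{ij}$ has independent centered terms of positive variance, so it is of order $\sqrt n$. Altering one row changes it by at most one.

(b) If column $j$ is changed on exactly the rows in $E\ne\emptyset$, then $\sum_{i\in E}(1-2x_{ij})x_{il}=0$ for all $l\ne j$. For fixed $j$ and $E$, this has probability at most $\min\{1/2,|E|^{-1/2}\}^{p-1}$. Splitting at $|E|=m=p/\log^2p$, the union bound is
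\[
p\big\{(n+1)^m2^{-(p-1)}+2^nm^{-(p-1)/2}\big\}\to0.\qedhere
\]
\end{proof}

\section{Conclusions and Discussions}
For binary features of bounded interaction order, exact finite-sample FDR control by knockoffs requires knowledge of neither the parameters nor the graph. Validity holds for all parameter values and all knockoff statistics. For regular parameters and polynomially large $n$, the exact knockoffs agree with those of a chosen sampler on all but a vanishing fraction of the rows.

The result has two limitations. First, the exponent $C$ is large and we have not optimized it. A polynomial gap remains between our sufficient sample size and the necessary order $p\log p$ of Proposition~\ref{prop:limits}. Second, the estimate $\hat\theta$, the matrix $\Gamma$ and the counts $N(t)$ are computed by enumeration, so the procedure does not run in time polynomial in $p$. It shows what is statistically possible, and we do not claim that it is practical. Whether $n$ of order $p\log p$ suffices for Ising features, and whether exact balance can be reached efficiently, remain open.

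\end{document}
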